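# Sharp speed limits for data-driven output regulation via incremental passivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Guo regulate a class of unknown nonlinear plants by making them incrementally passive from data and attaching a passive internal model. This work determines how fast such a regulator can be, in terms of the smallest gap $\delta$ between the exosystem frequencies. Consider any plant covered by their regulation theorem whose input matrix has full column rank. For every finite frequency set, the same noise-free data yield a passive regulator with delays that makes the error vanish after any prescribed time $T>3\pi/\delta$. The constant $3\pi$ is optimal: for suitable frequency sets and matched disturbances, it cannot be lowered by any time-invariant passive regulator that is linearizable at rest. For single-input plants, $(3\pi/2+o(1))\lambda/\delta$ controller states give the decay rate $\lambda\to\infty$, and this constant is also optimal. The main tool is a sharp existence theorem for polynomials with positive real part and prescribed zeros on the unit circle.

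## 1. Introduction

Incremental passivity splits output regulation into two independent tasks [2]. A feedback makes the plant incrementally passive, and a passive internal model supplies the steady-state input. Liu and Guo [1] carry out the first task directly from data. Their regulator admits arbitrary positive gains and frequencies that are not rationally related. It achieves asymptotic regulation, whereas the contraction-based designs [3,4] remove selected frequencies from the error.

No convergence speed is given in [1]. Results on passive linear regulation, such as [5,6], analyze the convergence of given controllers. We ask how much the speed can be improved if the passive architecture is kept and the internal model is otherwise free.

The question reduces to finding a polynomial of degree $N$ with positive real part in the unit disc and prescribed zeros on the circle. A classical phase argument, familiar from the theory of Kaplan classes [8], shows that the zeros must be at least $2\pi/N$ apart. Equality holds for $1-z^N$, the polynomial behind repetitive control [7].

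Sufficient conditions for irregular zeros are harder. Related sup-norm problems are studied in [9]. The best explicit constant that we know of follows from super-resolution [10,11]. Those papers construct trigonometric polynomials $Q$ of large degree $N/2$ with $|Q|\le1$ and prescribed unimodular values. The polynomial $1-z^{N/2}Q$ then solves our problem at separation $5.04\pi/N$. By [12], such a construction for arbitrary unimodular values cannot reach a constant below $4\pi$. We show that the exact constant for our problem is $3\pi$.

***Contribution.*** Under the assumptions of Section 2, the results are as follows.

- Angular separation $3\pi/N$ suffices for the polynomial problem, for every $N$ and any number of zeros (Theorem 2).
- The data used in [1] give passive regulators with any settling time above $3\pi/\delta$. They also give any large decay rate $\lambda$ with about $3\pi\lambda/(2\delta)$ states per input (Theorem 3).
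- Among time-invariant linearizable passive regulators, the first constant is optimal in the worst case over frequency sets. So is the second for single-input plants (Theorem 1). If all frequencies are integer multiples of $\delta$, the settling threshold is $2\pi/\delta$.

***Outline.*** Section 2 formulates the problem, and Section 3 proves the lower bounds. Section 4 solves the polynomial problem. Section 5 constructs the regulators, and Section 6 concludes.

***Notation.*** The imaginary unit is $j$, the Laplace transform of $y$ is $\hat y$, and $*$ denotes convolution on $[0,\infty)$. A function is *positive real* if it is analytic with nonnegative real part for $\operatorname{Re}s>0$ and real for $s>0$. The length of an interval $J$ is $|J|$.

## 2. Problem formulation

As in [1], consider
$$\dot x=AZ(x)+Bu+Ew,\qquad e=CZ(x)+Fw,\qquad \dot w=Sw,\tag{1}$$
where $x\in\mathbb R^n$ and $u,e\in\mathbb R^m$. The known library $Z(x)$ has $x$ as its first $n$ entries. The signal $w$ evolves in a compact invariant set $\mathbb W$.

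**Assumption 1.** $S$ is diagonalizable with spectrum $j\Omega$, where $\Omega\subset\mathbb R$ has at least two points.

The set $\Omega$ is symmetric about $0$. Let $\delta$ be its smallest gap and $\bar\omega$ its largest element. The constructions use two further assumptions.

**Assumption 2.** There exist a matrix $\mathcal X$ and a map $\mathbf u$ such that, on $\mathbb W$,
$$\mathcal XSw=AZ(\mathcal Xw)+B\mathbf u(w)+Ew,\qquad 0=CZ(\mathcal Xw)+Fw.$$

**Assumption 3.** $B$ has full column rank, and the data-based matrix inequalities of [1, Theorem 1] are feasible.

We need only the following consequence of [1, Lemma 3 and the proof of Theorem 1]. The data provide $K$, $\mathcal P\succ0$ and the matrices $A_{\rm d}=A+BK$, $B$ and $C$. With $\mathcal I=[I_n\ \ 0]$, they satisfy
$$\mathcal I^\top\mathcal PA_{\rm d}+A_{\rm d}^\top\mathcal P\mathcal I\preceq0,\qquad \mathcal I^\top\mathcal PB=C^\top.\tag{2}$$

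The lower bounds already hold for matched disturbances.

**Assumption 4.** $Z$ is $C^1$, $Z(0)=0$, $CZ'(0)B\ne0$, $F=0$ and $E=BD$. The set $\mathbb W$ is a neighbourhood of $0$. The signals $Dw(\cdot)$ span all $\mathbb R^m$-valued trigonometric polynomials with frequencies in $\Omega$.

For every $\Omega$, the plant $\dot x=u+Dw$, $e=x$ satisfies all four assumptions with suitable $S,D$ and data of full row rank.

**Definition 1 (Passive regulator).** A regulator is a causal time-invariant feedback from $(x,e)$ to $u$. Add a signal $\tilde v$ to the plant input. The regulator is *passive* if any two closed-loop trajectories with the same initial state and the same $w$ satisfy
$$\int_0^t(\tilde v_1-\tilde v_2)^\top(e_1-e_2)\ge0\qquad\text{for all }t\ge0.$$

The regulator of [1] is passive, by the proof of its Theorem 2.

**Definition 2 (Linearizability and order).** A regulator is *linearizable* if the closed loop with $w=0$ has an equilibrium at zero and there is a locally integrable matrix function $y\ne0$ with the following property. For every continuous $d$, the response from rest to $\tilde v=\epsilon d$ satisfies $e/\epsilon\to y*d$ locally uniformly as $\epsilon\to0$.

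A regulator has *order $\nu$* if it has the form $\dot\eta=\phi(\eta,x,e)$, $u=\chi(\eta,x,e)$ with $\eta\in\mathbb R^\nu$. It is *smooth* if, in addition, $\phi$ and $\chi$ are $C^1$ and vanish at the origin.

Under Assumption 4, a smooth regulator is linearizable with $y(0)=CZ'(0)B$.

**Definition 3 (Speed).** A regulator has *settling time $T$* if $e(t)=0$ for $t\ge T$, for all $x(0)$ and $w(0)$, when the regulator starts at rest. A regulator of finite order has *rate $\lambda>0$* if, for each $\lambda'<\lambda$, there is $M$ such that
$$\|e(t)\|\le Me^{-\lambda't}\|(x,\eta,w)(0)\|$$
for all sufficiently small initial states.

**Problem.** In the worst case over frequency sets with smallest gap $\delta$, find the least settling time of a passive regulator and the least order needed for a large rate $\lambda$.

## 3. Speed limits of passive regulators

### 3.1 A phase bound

We first pass to a scalar transfer function.

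**Lemma 1.** Let Assumptions 1 and 4 hold. Consider a passive regulator that is either

(a) linearizable with settling time $T$, or

(b) smooth, of order $\nu$ and with rate $\lambda$.

Then $Y=\operatorname{tr}\hat y$ is positive real, is not identically zero, and vanishes on $j\Omega$. In case (a), $Y$ is entire and
$$|Y(-\bar s)|\le e^{T\sigma}|Y(s)|,\qquad \sigma=\operatorname{Re}s\ge0.\tag{3a}$$
In case (b), $Y$ is analytic for $\operatorname{Re}s>-\lambda$ and
$$|Y(-\bar s)|\le\Big(\frac{\lambda+\sigma}{\lambda-\sigma}\Big)^{n+\nu}|Y(s)|,\qquad 0\le\sigma<\lambda.\tag{3b}$$

*Proof.* The disturbance acts as the input $\tilde v=Dw$. Hence, for $\omega\in\Omega$, the integral $\int_0^ty(r)e^{-j\omega r}dr$ vanishes for $t\ge T$ in case (a), and tends to zero in case (b). In case (a), it follows that $y$ is supported in $[0,T]$. In case (b), the columns of $y$ are free responses of the linearized loop. Thus $Y$ has at most $n+\nu$ poles, all in $\operatorname{Re}s\le-\lambda$. In both cases $y$ is integrable and $\hat y(j\omega)=0$.

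Comparison with the rest trajectory gives $\int_0^td^\top(y*d)\ge0$. Therefore $\hat y+\hat y^*\succeq0$ in the right half-plane. If $Y\equiv0$, then $\hat y=-\hat y^*$ there. This makes $\hat y$ constant, hence zero, which is excluded.

In case (a), the function $e^{-sT}Y(-s)/(Y(s)+\epsilon)$ is bounded and analytic in the right half-plane. Its modulus is at most $1$ on the imaginary axis, hence throughout the half-plane. Letting $\epsilon\downarrow0$ gives (3a).

In case (b), factor $Y$. Each zero lies in $\operatorname{Re}s\le0$ and contributes a factor at most $1$ to $|Y(-\bar s)/Y(s)|$. Each pole contributes at most $(\lambda+\sigma)/(\lambda-\sigma)$. ∎

The classical phase argument gives a baseline for every frequency set.

**Proposition 1.** In case (a) of Lemma 1, $T\ge2\pi/\delta$. In case (b), $n+\nu\ge\pi\lambda/\delta$.

*Proof.* In case (b), put $T=2(n+\nu)/\lambda$. Differentiate (3) at $\sigma=0$ and use the Cauchy–Riemann equations. This gives $\frac{d}{d\omega}\arg Y(j\omega)\ge-T/2$ wherever $Y(j\omega)\ne0$.

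Since $\operatorname{Re}Y>0$ in the right half-plane, every imaginary zero is simple and has $Y'>0$. The phase therefore moves from $\pi/2$ to $-\pi/2$ between consecutive imaginary zeros. Their distance is thus at least $2\pi/T$. ∎

### 3.2 Frequency sets that need half as long again

Proposition 1 can be improved by a factor arbitrarily close to $3/2$. It suffices to widen every second gap of a long, equally spaced frequency set slightly.

**Theorem 1.** Let $\delta>0$ and $0<T<3\pi/\delta$. There exist a finite symmetric set $\Omega$ with smallest gap $\delta$, and a number $\lambda_0$, such that the following holds for every system satisfying Assumptions 1 and 4 with this $\Omega$.

(a) No linearizable passive regulator has settling time $T$.

(b) Every smooth passive regulator of order $\nu$ and rate $\lambda\ge\lambda_0$ satisfies $n+\nu>T\lambda/2$.

*Proof.* We may assume $T\ge2\pi/\delta$. Choose $\tau$ with $T/3<\tau<\pi/\delta$, and let
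$$\Omega_k=\{\pm\delta/2+2\pi i/\tau:\ i\in\mathbb Z,\ |i|\le k\}.$$
Its gaps are $\delta$ and $2\pi/\tau-\delta>\delta$. Suppose that the claim fails for $(\Omega,\lambda_0)=(\Omega_k,k)$, for every $k$. Lemma 1 gives functions $Y_k$, which we scale so that $Y_k(1)=1$.

The Schwarz lemma gives $|Y_k(s)|\le(1+|s|)^2/\sigma$ for $\sigma>0$, and (3) gives a corresponding bound for $\sigma<0$. To obtain a bound near a point $j\omega$, apply the maximum principle to $(1+(s-j\omega)^2)Y_k(s)$ on $|s-j\omega|\le1$. The first factor has modulus $2|\sigma|$ on the boundary circle. Consequently, a subsequence converges locally uniformly to an entire positive real function $Y$ with
$$Y(1)=1,\qquad |Y(s)|\le M(1+|s|)^2e^{T\max(0,-\sigma)}.\tag{4}$$

The limit vanishes at every zero of
$$H(s)=e^{s\tau}+e^{-s\tau}-2\cos(\delta\tau/2).$$
These zeros are imaginary and simple. The function $Y(s)+Y(-s)$ is nonnegative on the imaginary axis, so it vanishes at least twice at each of them. Hence $Y/H$ and
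$$G(s)=\frac{Y(s)+Y(-s)}{H(s)^2}$$
are entire, and $G(j\omega)\ge0$.

Outside small fixed discs around its zeros, $|H(s)|$ is at least a constant times $e^{\tau|\sigma|}$. Apply (4), the maximum principle in those discs, and the Paley–Wiener–Schwartz theorem. The function $Y/H$ is then the transform of a distribution supported in $[\tau,T-\tau]$. Likewise, $G$ is the transform of a distribution $\gamma$ supported in $|t|\le T-2\tau$.

Since $HG=(Y/H)(s)+(Y/H)(-s)$, we have
$$\gamma(\cdot+\tau)+\gamma(\cdot-\tau)-2\cos(\delta\tau/2)\,\gamma=0\quad\text{on }(-\tau,\tau).$$
The first two terms vanish for $|t|<3\tau-T$, and $\cos(\delta\tau/2)>0$. Thus $\gamma$ vanishes near $0$.

Test $\gamma$ against the autocorrelation of a smooth function $\phi\neq0$ with small support. This gives $\int G(j\omega)|\hat\phi(j\omega)|^2d\omega=0$, so $G\equiv0$ and $Y(s)=-Y(-s)$. By (4), $Y$ is a polynomial. It has infinitely many zeros, which contradicts $Y(1)=1$. ∎

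## 4. Polynomials with positive real part and prescribed zeros

This section supplies the matching existence result. Its notation is independent of the plant.

Let $\Theta$ be a set of $q$ angles modulo $2\pi$, called *nodes*, with $2\le q\le N$. Call $\Theta$ *feasible* if a nonzero complex polynomial $p$ of degree at most $N$ satisfies $\operatorname{Re}p\ge0$ on the unit circle and $p(e^{j\theta})=0$ on $\Theta$.

Let $\mathcal V$ be the real space of polynomials of degree at most $N$ such that
$$\operatorname{Re}p(e^{j\theta})=g_p(\theta)\prod_{\xi\in\Theta}\big(1-\cos(\theta-\xi)\big),$$
where $g_p$ is a real trigonometric polynomial of degree at most $N-q$. The pair $(g_p,\operatorname{Im}p(0))$ gives coordinates on $\mathcal V$. Define
$$\mathcal K=\{p\in\mathcal V:g_p\ge0\},\qquad \Lambda p=\big(\operatorname{Im}p(e^{j\xi})\big)_{\xi\in\Theta}.$$

Call $\Theta$ *robustly feasible* if $\Lambda\mathcal K=\mathbb R^q$. In that case there is $p^\circ\in\mathcal V$ with
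$$g_{p^\circ}>0,\qquad\Lambda p^\circ=0.\tag{5}$$
Indeed, take $p_1$ with $g_{p_1}=1$ and add $p_2\in\mathcal K$ with $\Lambda p_2=-\Lambda p_1$. In particular, robust feasibility implies feasibility. We will prove the converse for separated nodes and then deform a regular polygon into $\Theta$.

### 4.1 A counting criterion

Let $p$ show that $\Theta$ is feasible. Then $\operatorname{Re}p>0$ in the open disc. Its zeros on the circle are therefore simple and satisfy $zp'(z)<0$. Let their number be $N-c$, and list their angles periodically as $\dots<\xi_0<\xi_1<\cdots$.

Dividing out these zeros leaves a polynomial $R$ of degree at most $c$ with no zeros in the closed disc. Write
$$e^{-jc\theta/2}R(e^{j\theta})=|R|e^{-j\varphi(\theta)},\qquad p(e^{j\theta})=-j\sigma(\theta)e^{j\psi(\theta)},\qquad \psi'=\tfrac N2-\varphi'.\tag{6}$$
Here $\sigma$ is real and vanishes exactly at the $\xi_k$. Since $R=R(0)\prod_{l=1}^c(1-\bar\zeta_lz)$ with $|\zeta_l|<1$, the function $2\varphi'$ is a sum of $c$ Poisson kernels. In particular, $\varphi'\ge0$.

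We have $\sigma\sin\psi\ge0$ everywhere and $\sigma'e^{j\psi}>0$ at each $\xi_k$. We may therefore normalize $\psi$ so that
$$\psi(\xi_k)=k\pi,\qquad k\pi\le\psi\le(k+1)\pi\ \text{ and }\ (-1)^k\sigma>0\quad\text{on }(\xi_k,\xi_{k+1}).\tag{7}$$

A point of $(\xi_k,\xi_{k+1})$ is a *lower contact* if $\psi=k\pi$ there, and an *upper contact* if $\psi=(k+1)\pi$. A zero $\xi_k$ that is not a node is *extra*. A node is *flat* if $\psi'=0$ there, and *ordinary* if $\psi'>0$. The zeros of $g_p$ are exactly the contacts, the extra zeros and the flat nodes. There are finitely many per period, since $\operatorname{Re}p\not\equiv0$.

Prescribe a sign at every node. Going around the circle, form a cyclic word by writing

- the prescribed sign at an ordinary node;
- $-$ at an upper contact and $+$ at a lower contact;
- the two letters $-+$ at a flat node or an extra zero.

Each consecutive pair $-+$ that does not come from an extra zero defines a *block*. The block is the closed interval between the two corresponding points, and is a single point at a flat node. Distinct blocks are disjoint.

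**Lemma 2.** If every choice of signs gives at most $c$ blocks per period, then $\Theta$ is robustly feasible.

*Proof.* Fix the signs. Let $b\le c$ be the number of blocks and $n_0$ the number of extra zeros. Consider $\tilde p=pW$, where
$$W=\frac{\tilde R}{R}+\sum_{\xi}\gamma_\xi\cot\frac{\theta-\xi}{2},\qquad\deg\tilde R\le c.$$
The sum runs over the zeros in one period. We take $\gamma_\xi$ real at nodes and imaginary at extra zeros. Then $\tilde p$ is a polynomial of degree at most $N$. With $h=\operatorname{Im}W$,
$$\operatorname{Re}\tilde p=\sigma\,(\sin\psi\,\operatorname{Re}W+h\cos\psi).\tag{8}$$

The function $h$ does not depend on the coefficients at the nodes. The map $\tilde R\mapsto\operatorname{Im}(\tilde R/R)$ has kernel $\mathbb RR$, so the possible $h$ form a space of dimension $2c+1+n_0$. By counting dimensions, the product
$$h\,|R|^2\prod_{\xi\text{ extra}}\sin\frac{\theta-\xi}{2}$$
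ranges over all real trigonometric polynomials with frequencies $-c-\frac{n_0}2,\dots,c+\frac{n_0}2$ in unit steps. In particular, it can be plus or minus any product of $n_0+2b$ factors $\sin((\theta-\theta_i)/2)$.

The word has $2(n_0+b)$ sign changes, of which $n_0$ occur at extra zeros. Place a simple zero of $h$ at each remaining change. Put it at the node if the change comes from a flat node, and strictly between the two points otherwise. With the correct overall sign, $h$ follows the word.

By (7) and (8), $\operatorname{Re}\tilde p>0$ at every contact. The same holds at an extra zero, where $h$ has a simple pole and changes from negative to positive.

At a node $\xi$, the value $\operatorname{Im}\tilde p$ has the sign of $-\gamma_\xi$. If the node is ordinary, take $\gamma_\xi=-h(\xi)/(2\psi'(\xi))$. Then (8) vanishes to second order, and $\operatorname{Im}\tilde p$ has the prescribed sign.

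If the node is flat, (7) forces $\psi''(\xi)=0$. Since $h(\xi)=0$ and $h'(\xi)>0$, expression (8) has a double zero with positive leading coefficient for every $\gamma_\xi$. Choose $\gamma_\xi$ to give the prescribed sign.

Thus $\tilde p\in\mathcal V$, and $g_{\tilde p}>0$ wherever $g_p=0$. For small $\epsilon>0$, the polynomial $p+\epsilon\tilde p$ lies in $\mathcal K$, and its image under $\Lambda$ has the prescribed signs. A convex cone that meets every open orthant lies in no half-space through the origin. Hence $\Lambda\mathcal K=\mathbb R^q$. ∎

### 4.2 Bounding the number of blocks

Write $\varphi(J)$ for the increment of $\varphi$ over $J$. For disjoint intervals $J,J'$ at distance $G$, put
$$\mu(J,J')=\frac1G-\frac1{G+|J|+|J'|}.$$
This quantity decreases with $G$, increases with the two lengths, and decreases when either interval is shrunk. The next lemma uses a Cauchy-matrix estimate in the spirit of Hilbert's inequality [13].

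**Lemma 3.** Let $(J_i)$ be a $2\pi$-periodic family of disjoint closed intervals with periodic weights $t_i>0$. Suppose that, for every $i$,
$$\varphi(J_i)\ge\frac\pi2,\qquad\sum_{k\ne i}t_k\,\mu(J_i,J_k)\le\frac{2t_i}{|J_i|}.\tag{9}$$
Then there are at most $c$ intervals per period.

*Proof.* Otherwise, keep $c+1$ intervals per period and shrink them to $J_i=[a_i,b_i]$ with $\varphi(J_i)=\pi/2$. This preserves (9). Put
$$f(\theta)=e^{-jc\theta/2}R(e^{j\theta}),\qquad D(\theta)=\prod_{k=0}^c\sin\frac{\theta-a_k}{2}.$$
Lagrange interpolation gives
$$\frac{f(\theta)}{D(\theta)}=\sum_{k=0}^c\frac{u_k}{2\sin((\theta-a_k)/2)},\qquad u_k=\frac{f(a_k)}{D'(a_k)}\ne0.$$
Each $\bar u_if(b_i)/D(b_i)$ is purely imaginary. Summing real parts gives $u^*Mu=0$, where
$$M_{ik}=\frac1{2\sin((b_i-a_k)/2)}+\frac1{2\sin((b_k-a_i)/2)}.$$

We have $M_{ii}>2/|J_i|$. The expansion $1/(2\sin(\theta/2))=\sum_{l\in\mathbb Z}(-1)^l/(\theta+2\pi l)$ shows that
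$$|M_{ik}|\le\sum_{l\in\mathbb Z}\mu(J_i,J_k+2\pi l),\qquad k\ne i.$$
By (9), $\sum_{k\ne i}|M_{ik}|t_k<M_{ii}t_i$. Gershgorin's theorem, applied after diagonal scaling, shows that the symmetric matrix $M$ is positive definite. This is a contradiction. ∎

**Lemma 4.** If the nodes are separated by at least $3\pi/N$, every choice of signs gives at most $c$ blocks per period.

*Proof.* We attach to each block an interval, its *core*, and a weight so that (9) holds. Condition (9) is invariant under scaling, so we measure lengths in units of $3\pi/N$. Then nodes are at least $1$ apart and $\psi'=3\pi/2-\varphi'$.

By (7), $\psi$ increases by at least $\pi$ from the right end of a block to the left end of the next one. Hence blocks are at least $2/3$ apart.

*Step 1: cores and weights.* We also assign to each core a surrounding interval, its *territory*. There are three types of block.

*Type I: two consecutive zeros $\alpha<\beta$, both nodes.* Take the core $[\alpha,\alpha+1]$, the territory $[\alpha-\frac12,\alpha+\frac32]$ and the weight $1$. The increment of $\psi$ on the core is at most $\pi$, so that of $\varphi$ is at least $\pi/2$.

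*Type II: a node and a contact, or a flat node.* Here $\psi$ has the same value at both ends. Suppose first that the block has length $2\rho\le1/3$. Take the concentric core of radius
$$r=\rho\cot(3\pi\rho/2),$$
with $r=2/(3\pi)$ when $\rho=0$. The territory is the unit interval centred at the node, and the weight is $8r/3$. We have
$$\tfrac16\le r\le\tfrac3{14},\qquad r+\rho\le\tfrac13,\qquad r+\tfrac\rho4\le\tfrac29.\tag{10}$$
Indeed, $r$ decreases in $\rho$, while $r+\rho$ is concave and has positive derivative at $\rho=1/6$. Also $r\le\frac2{3\pi}-\frac\pi2\rho^2$, which gives $r+\frac\rho4\le\frac{67}{96\pi}<\frac29$.

To check the phase, unfold the Poisson kernels. This expresses $\varphi(J)$ as a nonnegative multiple of $|J|$ plus the sum of the angles subtended by $J$ at a family of points in the upper half-plane. If one of these points lies in the closed half-disc over the core, its angle is already at least $\pi/2$.

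Suppose that none does. On the semicircle, the core subtends $\pi/2$ and the block subtends at most $2\arctan(\rho/r)=3\pi\rho$. By the maximum principle, the block's angle is at most $6\rho$ times the core's angle everywhere outside the half-disc. Their lengths satisfy the same inequality, because $r\ge1/6$. The block has $\varphi$-increment $3\pi\rho$, so the core has increment at least $\pi/2$. When $\rho=0$, the same comparison applied to the Poisson kernel gives $3\pi/2=\varphi'(\text{node})\le3\varphi(\text{core})$.

If the block is longer than $1/3$, use as core its subinterval of length $1/3$ adjacent to the contact. The increment of $\psi$ there is nonpositive, so that of $\varphi$ is at least $\pi/2$. Set $\rho=r=1/6$, keep the weight $8r/3$, and centre the unit territory at the other end of the core.

*Type III: an upper contact followed by a lower contact.* Here $\psi$ falls by $\pi$. If the block has length at most $2/3$, one of its halves has $\varphi$-increment at least $\pi/2$, and we take that half as the core. Otherwise, truncate the block to its initial segment of length $2/3$ and take the first half, on which the increment of $\psi$ is nonpositive.

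In both cases the core has length $L\le1/3$, and we give it weight $3L/2$. The territory is the block, truncated if necessary, enlarged by $1/6$ on each side. Its length is $2L+1/3$.

On each side, a territory extends at most $1/6$ beyond its block or at most $1/2$ beyond a node of its block. Since blocks are $2/3$ apart and nodes are $1$ apart, territories have disjoint interiors. Every core is at distance at least $1/6$ from the ends of its territory.

*Step 2: a telescoping estimate.* Fix a core $J$, so $|J|\le1$. Let $J'$ be another core, with weight $t'$ and territory $I'$ of length $\ell$. Put $X=\operatorname{dist}(J,I')+\frac12$. We claim that
$$t'\mu(J,J')\le\frac1X-\frac1{X+\ell}\qquad\text{if $J'$ has type I or }X\ge1.\tag{11}$$

For type I this is immediate, since $\operatorname{dist}(J,J')=X$ and $\ell=2$.

For type III, we use $X-\frac13\ge\frac23X$ and $3L\le\ell\le L+\frac23$ to obtain
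$$t'\mu\le\frac{\frac32L(1+L)}{(X-\frac13)(X+\frac23+L)}\le\frac{3L}{X(X+\ell)}\le\frac{\ell}{X(X+\ell)}.$$

For type II, we have $\operatorname{dist}(J,J')\ge X-\rho-r$. It suffices to show that
$$\tfrac83r(1+2r)\le\frac{(X-\rho-r)(X+1-\rho+r)}{X(X+1)}=1-\frac{2\rho}{X+1}-\frac{(\rho+r)(1-\rho+r)}{X(X+1)}.$$
By (10), the worst case is $X=1$ and $r=\frac29-\frac\rho4$. There,
$$(1-\rho-r)(2-\rho+r)-\tfrac{16}3r(1+2r)=\tfrac{13}{48}\big(\rho-\tfrac29\big)^2+\tfrac1{324}>0.$$

This proves (11). If (11) applies to a core, it also applies to all cores beyond it. Together they contribute at most $1/X$ to the sum in (9).

*Step 3: verification of (9).* On a given side of $J$, let $\kappa\ge2/3$ be $\frac12$ plus the distance from $J$ to the end of its own territory. The nearest core on that side has $X\ge\kappa$. If its territory has length $\ell$, the remaining cores contribute at most $1/(\kappa+\ell)$, since $\kappa+\ell\ge1$.

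If $J$ has type I, then $\kappa=1$ on both sides. By (11), the sum is at most $2$, as required.

If $J$ has type III, the required bound is $3$. We bound each side by $3/2$. This follows from (11) if the nearest core has type I. It also does if that core has type III, since then $X\ge\frac23-\frac16+\frac12=1$. A nearest core of type II has distance at least $\frac23-\frac3{14}>\frac49$, length less than $\frac49$ and weight at most $\frac47$. That side therefore contributes at most
$$\tfrac47\big(\tfrac94-\tfrac9{11}\big)+\tfrac35<\tfrac32.$$

If $J$ has type II, the required bound is $8/3$, and $|J|\le3/7$. By (10), the parameters $(\rho,r)$ of every type II core lie in the polygon $\mathcal Q$ with vertices
$$(0,0),\quad(0,\tfrac29),\quad(\tfrac4{27},\tfrac5{27}),\quad(\tfrac13,0).$$
Define
$$F_1(\kappa)=\frac1\kappa-\frac1{\kappa+10/7}+\frac1{\kappa+2},\qquad F_3(\kappa)=\frac1{\kappa+1/3},$$
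$$F_2(\kappa)=\max\Big\{\frac{16/27}{\kappa-2/9},\ \frac{1/2}{\kappa-1/3}\Big\}\frac{18}{21\kappa+11}+\frac1{\kappa+1}.$$

A side whose nearest core has type I contributes at most $F_1(\kappa)$. If the nearest core has type II with parameters $(\rho',r')$, the side contributes at most
$$\frac{8r'/3}{\kappa-\rho'-r'}\cdot\frac{6/7}{\kappa-1/3+6/7}+\frac1{\kappa+1}\le F_2(\kappa).$$
Here we maximized the first factor, which is linear-fractional, over the vertices of $\mathcal Q$. If the nearest core has type III, the side contributes at most
$$\frac{3L/2}{\kappa-1/3}\cdot\frac{18}{21\kappa+11}+\frac1{\kappa+1/3+2L}.$$
This expression is convex in $L\in[0,\frac13]$, so it is at most $\max(F_2,F_3)$.

The function $\Phi=\max(F_1,F_2,F_3)$ is convex and decreasing for $\kappa\ge2/3$. Substitution gives the following upper bounds.

| $\kappa$ | $F_1$ | $F_2$ | $F_3$ |
|---|---|---|---|
| $2/3$ | 1.398 | 1.680 | 1.000 |
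| $7/9$ | 1.193 | 1.304 | 0.900 |
| $26/27$ | 0.958 | 0.971 | 0.772 |

The two sides of $J$ have $\kappa=1-r\pm\rho$. Their total is at most $\Phi(1-r-\rho)+\Phi(1-r+\rho)$, which is convex on $\mathcal Q$. Evaluating at the vertices and using monotonicity bounds it by
$$\max\big\{2\Phi(\tfrac79),\ \Phi(\tfrac23)+\Phi(\tfrac{26}{27})\big\}\le2.651<\tfrac83.$$
Thus (9) holds, and Lemma 3 completes the proof. ∎

### 4.3 The existence theorem

**Theorem 2.** Every set $\Theta$ of at least two nodes with angular separation at least $3\pi/N$ is robustly feasible. In particular, some polynomial of degree at most $N$ has positive real part in the open disc and vanishes at $e^{j\theta}$ for all $\theta\in\Theta$.

*Proof.* Interpolating the gaps linearly joins $\Theta$ to the regular $q$-gon through sets with separation at least $3\pi/N$. By Lemmas 2 and 4, feasibility and robust feasibility coincide along this path.

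Feasibility is a closed condition, as one sees by normalizing $p$ and taking limits. Robust feasibility fails exactly when a unit vector $a$ satisfies $a^\top\Lambda p\ge0$ on $\mathcal K$. This is also a closed condition. Indeed, in the coordinates $(g_p,\operatorname{Im}p(0))$, the cone $\mathcal K$ is fixed and $\Lambda$ depends continuously on $\Theta$.

The feasible part of the path is therefore open and closed. It contains the regular $q$-gon, for which $p=1-z^q$ works. Hence it is the whole path. ∎

## 5. Data-driven regulator design

We now turn Theorem 2 into regulators. The design remains decoupled: the static feedback depends only on the plant data, and the scalar internal model depends only on $\Omega$ and the desired speed.

**Theorem 3.** Under Assumptions 1–3, the following passive regulators can be constructed from the data. In each case, all closed-loop signals are bounded.

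(a) For every $T>3\pi/\delta$, there is a regulator with delays that has settling time $T$. If $\Omega\subset\delta\mathbb Z$, this holds for every $T>2\pi/\delta$.

(b) For every $\lambda\ge2\bar\omega$, there is a regulator with rate $\lambda$, valid for all initial states, whose order satisfies
$$\nu<\frac{3\pi m}{2\delta}\Big(\lambda+\frac{\bar\omega^2}{\lambda}\Big).$$

*Proof. Passivation.* The lower right block of the matrix in the first condition of (2) is zero. Its off-diagonal blocks must therefore vanish. Thus
$$A_{\rm d}=[A_1\ \ 0],\qquad C=[C_1\ \ 0],\qquad C_1=B^\top\mathcal P,\qquad \mathcal PA_1+A_1^\top\mathcal P\preceq0.$$
Put $\Gamma=C_1B\succ0$ and apply
$$u=(K-\Gamma^{-1}C_1A_{\rm d})Z(x)+\Gamma^{-1}v.\tag{12}$$
Including the test input $\tilde v$, we obtain
$$\dot e=v+\Gamma\tilde v+d,\qquad d=(C_1E+FS)w.\tag{13}$$
This system is incrementally passive from $\Gamma^{-1}v+\tilde v$ to $e$, with storage $\frac12(e_1-e_2)^\top\Gamma^{-1}(e_1-e_2)$.

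Below we construct a positive real $Y$ that vanishes on $j\Omega$ and satisfies $sY(s)\to1$ as $s\to+\infty$. In each channel, we use the internal model
$$\hat v=-\mathcal C(s)\hat e,\qquad\mathcal C(s)=\frac1{Y(s)}-s.\tag{14}$$
The function $1/Y$ is positive real, and $s$ is the linear term of its Herglotz representation. Hence $\mathcal C$ is positive real. The closed-loop transfer function from $\tilde v$ to $e$ is $Y\Gamma$, so the regulator is passive.

*Part (b).* Let
$$\Theta=\{2\arctan(\omega/\lambda):\omega\in\Omega\}\cup\{\pi\}.$$
The gaps between the images of $\Omega$ are at least $2\lambda\delta/(\lambda^2+\bar\omega^2)$. This number is at most $2$, while the two gaps adjacent to $\pi$ are at least $2\arctan2>2$. Theorem 2 therefore applies with
$$N=\Big\lceil\frac{3\pi}{2\delta}\Big(\lambda+\frac{\bar\omega^2}{\lambda}\Big)\Big\rceil.$$

Since $\Theta$ is symmetric, we may replace the resulting polynomial $p(z)$ by $p(z)+\overline{p(\bar z)}$, which has real coefficients. Set
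$$Y(s)=p\Big(\frac{\lambda-s}{\lambda+s}\Big).$$
The zero of $p$ at $-1$ is simple, so a positive rescaling gives $sY(s)\to1$.

In lowest terms, $Y=a(s)/(s+\lambda)^{N'}$ with $N'\le N$ and $a$ monic of degree $N'-1$. Thus $\mathcal C$ is proper and has order $N'-1$. With a minimal realization, each channel of (13)–(14) has characteristic polynomial $(s+\lambda)^{N'}$. The steady-state error is zero because $Y(j\omega)=0$ on $\Omega$. This proves the claims on rate and order.

*Part (a).* Put $\tau=3\pi/(N\delta)$ and $\Theta=\tau\Omega$, with $N$ large enough that $\tau\bar\omega\le\pi/2$. By Theorem 2, $\Theta$ is robustly feasible, and $N\tau<T$.

If $\Omega\subset\delta\mathbb Z$, take instead $\tau=2\pi/(M\delta)$ and $N=M+|\Omega|$ with $M$ large. The polynomial $1-z^M$ vanishes at the nodes $\Theta=\tau\Omega$. It has $c=|\Omega|$ and has neither contacts nor flat nodes. There are at most $|\Omega|/2$ blocks, so Lemma 2 gives robust feasibility. Again $N\tau<T$ for large $M$.

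For a real polynomial $p=\sum_kp_kz^k$ and $0<\epsilon<\tau/2$, define
$$y(t)=\frac{2p_0}{\epsilon}\Delta\Big(\frac t\epsilon\Big)+\sum_{k=1}^N\frac{p_k}{\epsilon}\Delta\Big(\frac{t-k\tau}{\epsilon}\Big),\qquad t\ge0,$$
where $\Delta(t)=\max(1-|t|,0)$. Its transform $Y$ satisfies
$$Y(j\omega)=\alpha_\epsilon(\omega)\,p(e^{-j\omega\tau})+j\beta_\epsilon(\omega)\,p_0.$$
Here $\alpha_\epsilon$ and $\beta_\epsilon$ are the real and imaginary parts of $2\int_0^1(1-t)e^{-j\omega\epsilon t}dt$. The function $\alpha_\epsilon$ is even and nonnegative, and $\beta_\epsilon$ is odd. They tend to $1$ and $0$, respectively, as $\epsilon\to0$.

Consider on $\mathcal V$ the equations
$$\alpha_\epsilon(\omega)\operatorname{Im}p(e^{-j\omega\tau})+\beta_\epsilon(\omega)\operatorname{Re}p(0)=0,\qquad\omega\in\Omega.$$
They are a small perturbation of $\Lambda p=0$, and $\Lambda$ is onto. For small $\epsilon$, they therefore have a solution near the polynomial $p^\circ$ of (5), so that $g_p>0$. They are invariant under $p(z)\mapsto\overline{p(\bar z)}$, so we can take $p$ real.

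Then $p_0>0$, and $Y$ vanishes on $j\Omega$. The function $Y$ is bounded in the right half-plane and has nonnegative real part on the imaginary axis, so it is positive real. Take $N\tau+\epsilon\le T$ and rescale so that $y(0)=1$.

Let $y_1$ be the piecewise constant derivative of $y$ on $(0,T)$, extended by zero. Let $h_i$ be its jumps, at times $t_i\in[0,T]$. Since $sY=1+\hat y_1$, the controller (14) is realized, with zero initial history, by
$$v(t)=-\int_0^Ty_1(r)\,v(t-r)\,dr+\sum_ih_i\,e(t-t_i).$$
For $\tilde v=0$, the closed loop satisfies $e=y\,e(0)+y*d$. This vanishes for $t\ge T$.

*Boundedness.* In both parts, $e$ is bounded and integrable, and the controller signals are bounded. Let $\Pi=I-B\Gamma^{-1}C_1$, which is an orthogonal projection for the inner product defined by $\mathcal P$. Put $\zeta=\Pi(x-\mathcal Xw)$. Since $\Pi B=0$, we have $\Pi AZ(x)=\Pi A_1x$. Assumption 2 then gives
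$$x-\mathcal Xw=\zeta+B\Gamma^{-1}e,\qquad\dot\zeta=\Pi A_1(\zeta+B\Gamma^{-1}e).$$
Hence $\zeta^\top\mathcal P\dot\zeta\le\text{const}\,\|\zeta\|\|e\|$. Since $e$ is integrable, $\zeta$ is bounded, and so are $x$ and $u$. ∎

**Remark 1 (Optimality).** Under Assumptions 1–4, the regulators in (a) are linearizable and those in (b) are smooth. The infimal settling time $T^*$ of linearizable passive regulators therefore satisfies
$$2\pi\le\delta\,T^*\le3\pi.$$
The left bound is attained when $\Omega\subset\delta\mathbb Z$, and Theorem 1 shows that the right bound cannot be lowered. For $m=1$, Theorem 1(b) shows the same for the constant $3\pi/2$ in the order. The constant in Theorem 2 is optimal as well, since a smaller one would improve Theorem 3(b).

**Remark 2 (The cost of passivity).** After (12), the choice $Y(s)=\prod_{\omega\in\Omega}(s-j\omega)/(s+\lambda)^{|\Omega|+1}$ gives any rate with $|\Omega|$ states per input. This regulator is not passive in general. The growth of the order with $\lambda/\delta$ is thus caused by passivity alone.

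**Example 1.** Consider $\dot x=-\sin x+u+d$ with $e=x$. Let $d$ contain a constant and sinusoids of frequencies $2$ and $2.02$, so that $\delta=0.02$.

The regulator of [1] has five states. By Proposition 1, its rate is below $0.039$ for every choice of gains. For rate $10$, a smooth passive regulator needs at least $1570$ states, and $2452$ suffice. Five suffice without passivity. With delays allowed, the infimal settling time of linearizable passive regulators is exactly $100\pi$.

## 6. Conclusion and Future Work

For the plants considered here, the worst-case settling threshold of time-invariant linearizable passive regulators is $3\pi/\delta$. This is one and a half beat periods of the two closest exosystem frequencies. The same constant governs the number of states needed for a large decay rate in the single-input case. The matching regulators use no more data than the design of [1] and retain its decoupled structure.

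*Future work.* The lower bounds do not cover time-varying or nonsmooth regulators. The optimal order constant for several inputs remains open. The constructions assume exact data and impose no limit on the controller gains, so the effects of noise and gain constraints also remain to be determined.
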